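# The Worst-Case Uplift of Real-time Uniform Pricing with Energy Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uplifts required by real-time uniform pricing of energy storage resources (ESRs) are studied. The market has convex bids, $M$ ESRs, no binding ramp limits, and enough generation to meet demand without storage. Total lost opportunity cost, including that of the network, splits into the inefficiency of the dispatch and an excess that does not depend on the dispatch. Prices set after the fact remove the excess. For prices set in real time, the best worst-case excess is shown to be exactly $M$ times the value of storage, defined as the cost saving under perfect foresight and the best initial charge. A forecast-free price attains this bound. No rule improves it over all such markets, even with a known distribution and perfect forecasts over a fixed window. The lower bound uses either time-varying storage availability or congestion. On a single bus with lossless, zero-bid ESRs of constant ratings, the optimal factor falls to $\Theta(\log M)$.

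## I. Introduction

Storage lets a power system move renewable energy from hours of surplus to hours of need. It also ties the prices of different intervals together. Whether an instruction to charge now is in an ESR's interest depends on prices that have not yet been set.

Chen, Tong and Guo [1] showed that, under rolling-window dispatch, uniform prices in general leave ESRs with lost opportunity costs (LOC) that call for out-of-the-market uplifts. They proposed temporal locational marginal pricing (TLMP), which removes LOC by giving each resource its own price. Markets have largely kept uniform prices because they are transparent [7].

Weighing the two designs requires the size of the unavoidable uplift. How small can an operator keep it under arbitrary forecast errors? Can it exceed everything that storage saves the system? We give tight worst-case answers for convex markets in which storage is the only link between intervals.

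### A. Related Work

The impossibility of zero LOC under uniform pricing is due to [2] for generators and [1] for ESRs. Gribik, Hogan and Pope [3] identified total uplift with a duality gap, which gives the best uniform price once the whole horizon is known. Real-time schemes designed to reduce LOC appear in [4], [5] and, for a known distribution, in [6]. Recent work [7], [8] addresses the weaker requirement of bid cost recovery. We know of no earlier bound on the LOC of a real-time uniform price in terms of the value of storage.

Our methods come from convex function chasing. In one dimension the optimal competitive ratio is 2 [11], [12]. Sellke's functional Steiner point has ratio $d+1$ in every $d$-dimensional norm [9]; see also [10]. Our upper bound transfers his algorithm to the market by duality. Christianson [13] proved an $\Omega(d)$ lower bound in every norm for general convex requests. Here we need the exact constant, using only requests that a power system can produce.

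The recursion in our main lower bound borrows the idea of unfair task systems [14], [15]. The logarithmic bounds adapt Meyerson's parking permit distribution [16] and use an update in the spirit of [17].

### B. Summary of Contributions

All results assume convex bids, no binding ramp limits, and feasibility without storage. Let $S$ be the value of storage.

First, we give a uniform price, the *look-back LMP*, whose excess uplift is at most $MS$ for every demand sequence and every dispatch (Theorem 1). The rolling-window locational marginal price (R-LMP) has no such bound, even with one ESR.

Second, the factor $M$ is exactly optimal (Theorem 2). This holds on a single bus with time-varying availability, and on a radial network in which only net demand varies. Uniform real-time pricing can therefore force uplifts of many times the entire value of storage, whatever the dispatch.

Third, on a single bus with lossless, zero-bid ESRs of constant ratings, the optimal factor is $\Theta(\log M)$ (Theorem 3).

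## II. Dispatch and pricing models

Consider intervals $t=1,\dots,T$. In interval $t$, generator $n$ produces $g^G_{nt}\in[0,\bar g^G_n]$. ESR $i\in\{1,\dots,M\}$ discharges $g^D_{it}\in[0,\bar g^D_{it}]$ and charges $g^C_{it}\in[0,\bar g^C_{it}]$. Its state of charge (SOC) satisfies
$$
E_{it}=E_{i(t-1)}-u_{it}\in[0,\bar E_i],\qquad u_{it}:=g^D_{it}/\xi_i^D-\xi_i^Cg^C_{it},
\tag{1}
$$
where $\bar E_i>0$ and $\xi_i^C,\xi_i^D\in(0,1]$. As in [1], simultaneous charging and discharging is not excluded.

The bid-in cost of the dispatch $G_t$ of interval $t$ is
$$
F_t(G_t)=\sum_n f^G_{nt}(g^G_{nt})+\sum_i\big(f^D_{it}(g^D_{it})-f^C_{it}(g^C_{it})\big).
$$
The functions $f^G$, $f^D$ and $-f^C$ are finite and convex on $\mathbb R$, and $f^D(0)=f^C(0)=0$.

Power balance requires that, bus by bus,
$$
\text{generation}+\text{discharging}-\text{charging}-d_t=y_t .
\tag{2}
$$
Here $d_t$ is inelastic net demand, which may be negative. The injection vector $y_t$ lies in the bounded polytope allowed by the DC line limits. On a single bus, $y_t=0$.

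We make two standing assumptions.

- **A1.** There are no ramp constraints, or they are too loose to bind.
- **A2.** Each $d_t$ can be met with all ESRs idle. The least cost of doing so is $C_t$.

The saving of a feasible dispatch $G$ is $V(G)=\sum_t(C_t-F_t(G_t))$. The dispatch may come from a rolling window with arbitrary forecasts, or from any other policy. Let $V^*$ be the largest saving from the actual initial SOC. The **value of storage** $S\ge V^*$ is the largest saving when the initial SOC may also be chosen.

A uniform price $\pi_t$ has one entry per bus. A **$W$-rule** sets $\pi_t$ from the demands, bids and limits of intervals $1,\dots,t+W-1$. A 1-rule uses no information about the future. For $W>1$, the rule has perfect forecasts over its window or, equivalently, may publish prices $W-1$ intervals late.

## III. LOC and excess uplift

### A. Total uplift

The LOC of a participant is its largest bid-in profit from self-scheduling at prices $\pi$, minus its profit from following the dispatch. Write $Q_i(\pi)$ for this largest profit for ESR $i$.

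Following [3], the network counts as a participant whose profit is the congestion rent $-\sum_t\pi_t^{\mathsf T}y_t$. Its LOC is zero on a single bus. The total uplift $U(\pi,G)$ is the sum of all LOCs.

Let $\Gamma_t(\pi_t)\ge0$ be the LOC of the generators and the network in interval $t$ at the least-cost dispatch without storage. It is convex and vanishes at the LMP of that dispatch. Put
$$
J(\pi)=\sum_t\Gamma_t(\pi_t)+\sum_iQ_i(\pi).
$$
By (2), the participants' revenues add up to $\sum_t\pi_t^{\mathsf T}d_t$ under every feasible dispatch. Their total profit under $G$ therefore exceeds their total profit without storage by $V(G)$. Hence
$$
U(\pi,G)=J(\pi)-V(G)=\big(S-V(G)\big)+X(\pi),\qquad X(\pi):=J(\pi)-S .
\tag{3}
$$

The term $S-V(G)\ge0$ measures the inefficiency of the dispatch. We call $X$ the **excess uplift**. It does not depend on the dispatch, and $U\ge X$.

A feasible, bounded convex program with a finite objective and affine constraints has optimal multipliers and no duality gap [18, Thm. 28.2]. Thus $\min_\pi J=V^*$, and a price chosen after the fact achieves $X\le0$. The uplift under $\pi$ exceeds the ex post minimum by $X(\pi)+(S-V^*)$, where the last term is the gain from choosing the initial SOC.

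### B. A bound through SOC prices

For a price $\pi$ at the bus of ESR $i$ and an SOC price $\phi$, let
$$
r_{it}(\pi,\phi)=\max_{g^D,g^C}\Big\{(\pi-\phi/\xi_i^D)g^D-(\pi-\xi_i^C\phi)g^C-f^D_{it}(g^D)+f^C_{it}(g^C)\Big\},
$$
subject to the power limits only. This is the single-interval profit at prices of the TLMP form. For a sequence $\phi_1,\dots,\phi_T$, define
$$
\operatorname{up}(\phi)=\sum_{t=0}^T(\phi_{t+1}-\phi_t)^+,\qquad \phi_0=\phi_{T+1}=0 .
$$

**Lemma 1.** *Let*
$$
\Phi(\pi,\phi)=\sum_t\Big(\Gamma_t(\pi_t)+\sum_ir_{it}(\pi_t,\phi_{it})\Big)+\sum_i\bar E_i\operatorname{up}(\phi_i).
$$
*Then $J(\pi)\le\Phi(\pi,\phi)$ for all $\phi$, and $\min_{\pi,\phi}\Phi=S$.*

*Proof.* In the problem defining $S$, attach multipliers $\pi$ to (2) and $\phi$ to the equalities in (1). The SOC variables enter the Lagrangian as $\sum_i\sum_{t=0}^TE_{it}(\phi_{i(t+1)}-\phi_{it})$. Maximizing over the remaining constraints gives $\Phi$, so strong duality gives $\min\Phi=S$. Restricting the maximization to schedules that obey (1) from the actual initial SOC gives $J(\pi)$. ∎

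Real-time pricing thus resembles an online problem with switching costs. Each unit increase in the SOC price of ESR $i$ costs $\bar E_i$.

## IV. Optimal real-time uniform pricing

### A. Look-back LMP

Let $\mathcal E=\prod_i[0,\bar E_i]$. For $e\in\mathcal E$, let $S_t(e)$ be the largest saving over intervals $1,\dots,t$ with free initial SOC and final SOC $e$. Each value requires one economic dispatch on data already observed. The **look-back LMP** is computed in two steps.

1. Let $A_{it}$ and $B_{it}$ be the uniform averages of $S_t$ over the faces $\{e_i=0\}$ and $\{e_i=\bar E_i\}$ of $\mathcal E$. Set
$$
\phi_{it}=(A_{it}-B_{it})/\bar E_i .
\tag{4}
$$
2. Minimize $F_t(G_t)+\sum_i\phi_{it}u_{it}$ subject to (2) and the power and line limits of interval $t$. Let $\pi_t$ be any optimal multiplier of (2).

The price (4) is the average cost per MWh, in hindsight, of having ESR $i$ full now rather than empty. Step 2 sets prices only and leaves the physical dispatch unchanged.

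**Theorem 1 (Uplift under look-back LMP).** *Under A1–A2, the look-back LMP is a 1-rule with $X\le MS$ for every horizon and all demands, bids and limits. Equivalently, every feasible dispatch satisfies*
$$
U(\pi,G)\le\big(S-V(G)\big)+MS .
$$

Appendix A contains the proof. The factor does not depend on the number of generators or buses, the efficiencies, or the range of prices.

### B. Optimality of the factor $M$

**Theorem 2 (Limit of real-time uniform pricing).** *Fix $M\ge1$ and $\varepsilon\in(0,1)$, and choose either setting:*

1. *a single bus, with time-varying ESR power limits;*
2. *a radial network, with constant bids and limits, in which only net demand varies.*

*In that setting there is a system satisfying A1–A2, with two generators and $M$ lossless, zero-bid ESRs, that has the following property. For every $W$ and $K$, there are a horizon and a finitely supported distribution of the data such that every $W$-rule satisfies*
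$$
\mathbb E[X]\ge(M-\varepsilon)\,\mathbb E[S]+K .
$$
*The rule may be randomized and may know the distribution.*

Appendix B contains the proof. Since $U\ge X$, the same bound applies to total uplift under any dispatch.

In the construction, energy passes from a cheap generator to an expensive load through ESRs of very different sizes. An ex post price places the whole cost difference at the bottlenecks. A real-time price must guess where they are, and each ESR profits when the guess changes. Each additional ESR adds one multiple of $S$.

The proof also shows that the ratio $d+1$ of [9] is exactly optimal for chasing convex functions in $\ell_1^d$. We are not aware of an earlier proof of this for $d\ge2$.

## V. A single bus with constant storage ratings

Theorem 2 relies on changes in which ESRs can trade with each other. We now remove that possibility. Call a fleet **ideal** if every ESR is lossless, bids zero, and has a constant power limit $P_i>0$ in both directions. Let $\tau_{\max}=\max\{1,\max_i\bar E_i/P_i\}$. Demand and generator bids remain arbitrary.

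**Theorem 3 (Ideal fleets on a single bus).** *Assume A1–A2.*

1. *For every ideal fleet there is a 1-rule with*
$$
X\le c_0\log\big(1+\min\{2M,\;2+\log_4\tau_{\max}\}\big)\,S
$$
*on all data, where $c_0$ is an absolute constant.*
2. *For every $M\ge2$ and $W$, there are an ideal fleet and a demand distribution with $\mathbb E[S]>0$ such that every $W$-rule satisfies*
$$
\mathbb E[X]\ge\tfrac1{16}\big(\log_{3/2}(M-1)-17\big)\,\mathbb E[S].
$$

Appendices C and D contain the proofs. Differences in duration alone make the factor unbounded, but it grows slowly. If durations are bounded, the factor is bounded for any number of ESRs. The constants are not optimized.

## VI. Case study

The following single-bus example can be solved by hand. One ideal ESR has capacity and power limit $m\ge2$. One generator has marginal cost 0 and capacity 2. Another has marginal cost 1 and capacity $3m$. Demand repeats this cycle:

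- a peak interval with demand $m+3$;
- $W-1$ intervals with demand 2;
- a surplus interval with demand 1;
- $W-1$ intervals with demand 2.

One free unit of energy is available per cycle, so $S$ grows by 1 per cycle.

With perfect forecasts over the window, R-LMP is 0 in the surplus interval and 1 at the peak. The ESR could earn $m$ per cycle at these prices. The excess uplift therefore grows by at least $m-1$ per cycle, an unbounded multiple of the value of storage.

For the look-back LMP, $S_t(e)$ equals $-e$ after a peak and $-(e-1)^+$ after a surplus, up to additive constants. The price falls only from 1 to $1-1/m$. Per cycle, the terms $\Gamma_t$ add up to $1-1/m$ and $Q$ grows by 1. The excess uplift grows by $1-1/m$.

## VII. Conclusions

Under A1–A2, requiring prices to be both uniform and set in real time costs exactly $M$ times the value of storage in worst-case uplift. Dropping uniformity allows TLMP, which has no LOC for generators or ESRs [1], [2]. Dropping the real-time requirement removes the excess [3].

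These are worst-case results for given bids. The lower bounds use widely separated capacities and long horizons, so they do not estimate uplifts in present markets. The upper bounds do not cover binding ramp limits, and exact evaluation of (4) requires multidimensional integration. Whether Theorem 3 extends to losses and cycling costs remains open.

## VIII. Appendix

Throughout, $\operatorname{clip}$ denotes projection onto $[0,1]$.

### A. Proof of Theorem 1

Let $s_t(u)$ be the largest saving in interval $t$ with SOC withdrawals $u\in\mathbb R^M$, ignoring SOC limits. Set $s_t(u)=-\infty$ if $u$ is infeasible. The function $s_t$ is concave, and $s_t(0)\ge0$ by A2. With $S_0=0$ on $\mathcal E$,
$$
S_t(e)=\max_{e'\in\mathcal E}\{S_{t-1}(e')+s_t(e'-e)\}.
$$
This formula extends $S_t$ to a concave function on $\mathbb R^M$, possibly taking the value $-\infty$. Taking $e'=e$ shows that $0\le S_{t-1}\le S_t\le S$ on $\mathcal E$.

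By compactness, $S_t$ is upper semicontinuous. Being concave, it is continuous on each segment of $\mathcal E$, with variation at most $2S$. Its gradient therefore exists almost everywhere and is integrable. Integrating along each coordinate shows that $\phi_t$ in (4) is the average of $-\nabla S_t$ over $\mathcal E$.

*Single-interval terms.* Let $h_t(\phi)=\max_u\{s_t(u)-\phi^{\mathsf T}u\}$, a convex function. Strong duality in step 2 gives
$$
\Gamma_t(\pi_t)+\sum_ir_{it}(\pi_t,\phi_{it})=h_t(\phi_t).
$$
At an interior point $e$ where $S_t$ is differentiable, every $u$ satisfies
$$
S_{t-1}(e)+s_t(u)\le S_t(e-u)\le S_t(e)-\nabla S_t(e)^{\mathsf T}u .
$$
Thus $h_t(-\nabla S_t(e))\le S_t(e)-S_{t-1}(e)$. Average over $e$, apply Jensen's inequality, and sum over $t$. This gives $\sum_th_t(\phi_t)\le S$.

*Switching terms.* Both $A_{it}$ and $B_{it}$ start at zero and are nondecreasing in $t$. Counting the final step to $\phi_{i(T+1)}=0$ separately,
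$$
\bar E_i\operatorname{up}(\phi_i)\le A_{iT}+(B_{iT}-A_{iT})^+\le S .
$$
Lemma 1 now gives $J\le(M+1)S$. ∎

### B. Proof of Theorem 2

**1) A transfer game.** There are nodes $1,\dots,k$ with weights $w_j>0$, and two terminals with fixed values $x_\alpha=0$ and $x_\beta=1$. A player starts at any $x^0\in[0,1]^k$. In round $n$, an adversary who has seen all earlier positions requests a pair $(a,b)$ of distinct nodes, with $a\ne\beta$ and $b\ne\alpha$. The player chooses $x^n\in[0,1]^k$ and pays
$$
(x^n_b-x^n_a)^++\sum_jw_j(x_j^n-x_j^{n-1})^+ .
$$
Let $\mathrm{ALG}_n$ be the total paid in $n$ rounds. Let $\mathrm{OPT}_n$ be the least total over paths in $\{0,1\}^k$ with any starting point, when requests are charged the larger amount $|x_b-x_a|$.

**Lemma 2.** *For every $k\ge0$ and $0<\rho<k+1$, there are weights, constants $K_0,\gamma>0$, and an adversary such that, for every play and every $n$,*
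$$
\mathrm{ALG}_n\ge\rho\,\mathrm{OPT}_n-K_0,\qquad \mathrm{ALG}_n\ge\gamma n-K_0 .
$$
*For $k\ge1$, the pair $(\alpha,\beta)$ is never requested.*

*Proof.* For $k=0$, request $(\alpha,\beta)$ forever. Suppose the claim holds for $k-1$ with $\rho,K_0,\gamma$. We show that it holds for $k$ with any ratio below $\rho+1$.

Take an integer $m$ and a number $H>0$, both chosen at the end. Set
$$
D=\sum_{j<k}w_j,\quad C=\frac{H+D+1+K_0}{\rho},\quad n_0=\Big\lceil\frac{H+K_0}{\gamma}\Big\rceil,\quad w_k=mC .
$$

*The adversary.* It plays in blocks and keeps a counter $z\in\{0,\dots,m\}$, initially 0. Let $p(z)=(m-z+\frac12)/(m+1)$. At the start of each block:

- if $x_k\ge p(z)$, the block is a *fill*, with ends $(\alpha,k)$, and $z$ becomes $\min(z+1,m)$;
- otherwise it is a *drain*, with ends $(k,\beta)$, and $z$ becomes $\max(z-1,0)$.

A block is *successful* if it changes $z$.

Let $v$ and $v+\delta$ be the values of the two ends at the start of the block. In terms of the counter before its update, the gap $\delta$ is at least $p(z)$ in a fill and at least $1-p(z)$ in a drain. In both cases $\delta\ge1/(2m+2)$.

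Within the block, run a fresh copy of the adversary for $k-1$, with the two ends as its terminals. Show it the normalized positions $\operatorname{clip}((x_j-v)/\delta)$ for $j<k$. End the block when the cost in this inner game first reaches $H$. One inner round costs at most $D+1$. By induction, the block lasts at most $n_0$ rounds, and its inner offline optimum is at most $C$.

*The player's cost.* The map $x\mapsto\delta\operatorname{clip}((x-v)/\delta)$ is nondecreasing and 1-Lipschitz. If $x_k$ were frozen during a block, the requests and the movement of nodes $j<k$ would therefore cost at least $\delta H$. Movement of $x_k$ changes each request cost by at most the variation of $x_k$ within the block.

Consider $N$ complete blocks, and let $u$ be the upward variation of $x_k$ over them. Its total variation is at most $2u+1$. Hence
$$
\mathrm{ALG}\ge H\sum_{\text{blocks}}\delta+(mC-2n_0)u-n_0 .
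\tag{5}
$$

Let $N'$ be the number of successful drains. Match each drain $z+1\to z$ with the latest preceding fill $z\to z+1$. These fills are distinct, and each pair has total gap at least $p(z)+1-p(z+1)\ge1$. Thus $\sum\delta\ge N'$.

Next take a maximal run of drains that moves the counter from $z'$ to $z''$ and is followed by a fill. At its start $x_k<p(z')$, and at its end $x_k\ge p(z'')$. So $x_k$ rises by at least $(z'-z'')/(m+1)$. Only the last run can lack a following fill, and it contains at most $m$ successful drains. Thus $u\ge(N'-m)/(m+1)$.

Provided $mC\ge2n_0$, inequality (5) gives
$$
\mathrm{ALG}\ge\Big(H+\frac{mC-2n_0}{m+1}\Big)N'-O(1),\qquad
\mathrm{ALG}\ge\frac{HN}{2m+2}-O(1).
\tag{6}
$$
Here and below, $O(1)$ does not depend on the play or its length.

*The offline cost.* In block $j$, hold $x_k$ at $\sigma_j$. Take $\sigma_j=0$ if the first unsuccessful block among $j,\dots,N$ exists and is a fill. Take $\sigma_j=1$ otherwise.

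If the two ends of a block have equal values, move all inner nodes to that value, at cost at most $D$. Otherwise call the block *costly* and follow its inner optimum, at cost at most $C+D$.

The costly blocks are the fills with $\sigma_j=1$ and the drains with $\sigma_j=0$. All of them are successful. With $z_j$ the counter after block $j$, their number is
$$
N'+\sum_{j=1}^N\sigma_j(z_j-z_{j-1})=N'+\sigma_Nz_N+\sum_{j<N}z_j(\sigma_j-\sigma_{j+1}).
$$
The value $\sigma$ rises only after an unsuccessful fill, when $z_j=m$. It falls only after an unsuccessful drain, when $z_j=0$. Each rise therefore subtracts $m$ from this count, which offsets its movement cost $mC$. Hence
$$
\mathrm{OPT}\le C(N'+m)+DN .
\tag{7}
$$

*Choice of parameters.* Combining (6) and (7),
$$
\mathrm{OPT}\le\left[\frac{C}{H+(mC-2n_0)/(m+1)}+\frac{(2m+2)D}{H}\right]\mathrm{ALG}+O(1).
$$
As $H\to\infty$, we have $H/C\to\rho$ and $n_0/C\to\rho/\gamma$. The bracket then tends to
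$$
\Big(\rho+\frac{m-2\rho/\gamma}{m+1}\Big)^{-1}.
$$
Choose $m$ large and then $H$ large. This ensures $mC\ge2n_0$ and brings the bracket arbitrarily close to $1/(\rho+1)$.

An unfinished block adds at most $n_0$ to $\mathrm{OPT}$. Finally, $n\le(N+1)n_0$, so the second inequality of (6) gives linear growth in $n$. ∎

Charging $\frac12w_j|\Delta x_j|$ instead of $w_j(\Delta x_j)^+$ changes total costs by a bounded amount, and clipping never increases a player's cost. After rescaling coordinates, Lemma 2 therefore gives the lower bound $d+1$ for $\ell_1^d$ stated in Section IV.

We now realize the game with $k=M$ and $\rho=M+1-\varepsilon/2$. There are two generators of capacity 1, with marginal costs 0 and 1. All ESRs start empty, and $x^0=(1,\dots,1)$.

**2) A single bus.** Here
$$
\Gamma_t(\pi)\ge
\begin{cases}\pi^+,&d_t=0,\\ 0,&d_t=1,\\ (1-\pi)^+,&d_t=2,\end{cases}
\tag{8}
$$
with equality for $\pi\in[0,1]$. Let $\bar E_j=w_j+1$. Unless stated otherwise, demand is 1 and all ESR power limits are zero. A request $(a,b)$ occupies three intervals:

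1. A *probe* of $a$, in which ESR $a$ has power limit $\bar E_a$.
2. A *transfer*, in which ESRs $a$ and $b$ have power limit 1. Demand is 0 if $a=\alpha$ and 2 if $b=\beta$.
3. A probe of $b$, in which ESR $b$ has power limit $\bar E_b$.

Terminals have no ESR. Each request is followed by $W$ default intervals, so its three prices cannot depend on later requests. Let $x_j$ be the clipped price in the latest probe of ESR $j$. A deterministic $W$-rule then defines a player.

Split each ESR into parts of capacity $w_j$ and 1. The large part trades only in its probes and is full exactly when the next probe price is higher. It earns at least $w_j$ times the upward variation of $x_j$.

Let $\pi',\pi'',\pi'''$ be the three prices of a request. The unit part of $a$ can earn $(\pi''-\pi')^+$, and that of $b$ can earn $(\pi'''-\pi'')^+$. For a terminal, (8) supplies the same term with 0 in place of $\pi'$, or 1 in place of $\pi'''$. The two terms total at least $(x_b-x_a)^+$. Therefore $J\ge\mathrm{ALG}_n$.

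To bound $S$, take an optimal offline path $x^*$ and set $\phi_j=x_j^*$ throughout each round. Use the prices $x_a^*,x_a^*,x_b^*$ in its three intervals and 0 in default intervals. The single-interval terms of $\Phi$ total $|x_b^*-x_a^*|$. By Lemma 1,
$$
J\ge\mathrm{ALG}_n,\qquad S\le\mathrm{OPT}_n+\sum_j\bar E_j .
\tag{9}
$$

**3) A radial network.** Give each node, including the terminals, a leaf bus. Join each leaf to a common hub through its own middle bus, using two lines of capacity 1. Leaf $j$ has an ESR with capacity and power limit $w_j$. Leaf $\alpha$ has the zero-cost generator. Leaf $\beta$ has the other generator and a constant demand of 1.

To *close* an arm, add net demands $-1$, $2$ and $-1$ at its leaf, its middle bus and the hub. Both lines are then saturated toward the middle bus. A request $(a,b)$ is one interval in which all arms except $a$ and $b$ are closed. It is followed by $W$ intervals in which all arms are closed. Assumption A2 holds throughout.

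The terms of $\Gamma_t$ are as follows.

- The generators contribute $\pi_\alpha^++(1-\pi_\beta)^+$.
- Each line of an open arm contributes the absolute price difference across it.
- Each closed arm contributes a nonnegative amount. It is zero if the middle bus has the highest price on the arm.

Let $x_j$ be the clipped price at leaf $j$ in the request interval. Then $\Gamma_t\ge(x_b-x_a)^+$, and $Q_j$ is at least $w_j$ times the upward variation of $x_j$.

To bound $S$, set the leaf prices and SOC prices to $x^*$. Price the hub and the open middle buses at $x_a^*$, and the closed middle buses at 1. Lemma 1 shows that (9) holds again.

**4) A fixed distribution.** In both settings, (9) and Lemma 2 give
$$
J\ge\rho S-O(1),\qquad J\ge\gamma n-O(1).
$$
Take a convex combination with weight $(M+1-\varepsilon)/\rho<1$ on the first inequality. For a sufficiently large fixed $n$, every deterministic $W$-rule then has a request sequence on which
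$$
J-(M+1-\varepsilon)S-K\ge0 .
\tag{10}
$$

There are finitely many request sequences of length $n$. Consider the vectors, indexed by these sequences, that dominate the left side of (10) for some rule. They form a convex set, because rules can be averaged and $J$ is convex. This set misses the open negative orthant.

A separating hyperplane gives a probability distribution under which (10) holds in expectation for every deterministic rule. Conditioning on a rule's random choices covers randomized rules. ∎

### C. Proof of Theorem 3, part 1

Replacing $P_i$ by $\min(P_i,\bar E_i)$ changes neither $J$ nor $S$. So assume $\tau_i:=\bar E_i/P_i\ge1$. For an ideal ESR, $r_{it}=P_i|\pi-\phi|$. Define
$$
\kappa(\tau;\pi)=\min_\phi\{\|\pi-\phi\|_1+\tau\operatorname{up}(\phi)\},\qquad R(\pi)=\sum_iP_i\,\kappa(\tau_i;\pi).
$$
Lemma 1 gives
$$
J(\pi)\le\sum_t\Gamma_t(\pi_t)+R(\pi),\qquad S=\min_\pi\Big\{\sum_t\Gamma_t(\pi_t)+R(\pi)\Big\}.
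\tag{11}
$$

The quantity $\operatorname{up}(\phi)$ is half the variation of $(0,\phi_1,\dots,\phi_T,0)$, so $R$ is a seminorm. Suppose $\Xi(0)=0$ and $\Xi$ is $b$-Lipschitz in the $\ell_1$ norm. Applying $\Xi$ interval by interval to the minimizing sequences $\phi$ gives
$$
R(\Xi(v_1,\dots,v_L))\le b\sum_kR(v_k).
\tag{12}
$$

**1) Reduction to geometric ratings.** The function $\kappa(\cdot\,;\pi)$ is concave, piecewise linear, nondecreasing, bounded, and zero at 0. It is therefore a nonnegative combination of functions $\min(\cdot,\ell)$. Hence $R(\pi)$ is the same combination of the values
$$
c(\ell)=\sum_i\min(P_i\ell,\bar E_i).
$$
A multiplicative comparison between the functions $c$ of two fleets thus carries over to their functions $R$.

We use a standard discretization of concave functions from interpolation theory. Put $\ell_1=\min_i\tau_i$. Given $\ell_k$, set $E_k'=c(\ell_k)$ and $P_k'=c(\ell_k)/\ell_k$. Let $\ell_{k+1}$ be the least $\ell$, if any, with
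$$
c(\ell)\ge2E_k',\qquad c(\ell)/\ell\le P_k'/2 .
$$
Let $L$ be the number of points obtained.

Since $\ell_{k+1}\ge4\ell_k$ and $c$ is constant beyond $\tau_{\max}$, we have $L\le2+\log_4\tau_{\max}$.

Suppose $\ell_k$ and $\ell_{k+1}$ lie on one affine piece $a+b\ell$ of $c$. The doubling of $c$ forces $b\ell_{k+1}>a$, so $P'_{k+1}<2b$. Then $\ell_{k+2}$ cannot lie on that piece. There are at most $M$ pieces beyond $\ell_1$, so $L\le2M$.

Let $c'$ and $R'$ belong to the fleet $(P_k',E_k')_{k\le L}$. Summing geometric series over $\ell_k\le\ell$ and over $\ell_k>\ell$ gives $c'\le4c$.

We also have $c\le2c'$. This is immediate below $\ell_1$. Otherwise, take the last $\ell_k\le\ell$. If $c(\ell)<2E_k'$, we are done. If not, $\ell_{k+1}$ exists and continuity gives $P'_{k+1}=P'_k/2$. Then $c(\ell)\le2P'_{k+1}\ell\le2c'(\ell)$. Therefore
$$
R\le2R',\qquad R'\le4R .
\tag{13}
$$

**2) Reduction to binary prices.** Let $\chi_u(a)$ be 1 if $u$ lies strictly between 0 and $a$, and 0 otherwise. Choose $\lambda_t$ with $\Gamma_t(\lambda_t)=0$. For each price level $u\in\mathbb R$, define a label $y_t=\chi_u(\lambda_t)$ and a weight $w_t=|\Gamma_t'(u)|$, using the right derivative.

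Let $\pi^*$ attain the minimum in (11), and let $\phi_1^*,\dots,\phi_L^*$ attain $R'(\pi^*)$. Define the binary sequences $z_0=\chi_u(\pi^*)$ and $z_k=\chi_u(\phi^*_k)$, and put
$$
B(u)=\sum_tw_t|z_{0t}-y_t|+\sum_{k=1}^L\big(P_k'\|z_0-z_k\|_1+E_k'\operatorname{up}(z_k)\big).
$$
Integrating over levels and using (13),
$$
\int B(u)\,du=\sum_t\Gamma_t(\pi_t^*)+R'(\pi^*)\le4S .
$$

Let $\Lambda=\log(L+1)$. Steps 3–5 construct, in real time, a sequence $x^u\in[0,1]^T$ with
$$
\sum_tw_t|x^u_t-y_t|+R'(x^u)\le684\,\Lambda B(u).
\tag{14}
$$
It is measurable in $u$ and equals zero as long as all labels are zero. Post the price
$$
\pi_t=\int\operatorname{sgn}(u)\,x_t^u\,du .
$$
Then
$$
\pi_t-\lambda_t=\int_{u>\lambda_t}|x_t^u-y_t|\,du-\int_{u<\lambda_t}|x_t^u-y_t|\,du .
$$
The integrands are at most 1, and $w_t$ is nondecreasing as $u$ moves away from $\lambda_t$ on either side. Hence $\Gamma_t(\pi_t)\le\int w_t|x_t^u-y_t|\,du$. Also $R'(\pi)\le\int R'(x^u)\,du$. Now (11), (13) and (14) give
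$$
J\le2\cdot684\cdot4\,\Lambda S,
$$
which proves the claim. It remains to establish (14).

**3) The binary rule.** Keep scores $a_1,\dots,a_L\in[-\Lambda,\Lambda]$, initially zero. Define
$$
q(a)=\frac{(e^a-1)^+}{L},\qquad \Pi_a(\zeta)=\zeta+q(a)(1-\zeta)-q(-a)\zeta,
$$
$$
q_k=q(|a_k|),\qquad I_k=\prod_{j<k}(1-q_j).
$$
Set $p_{L+1}=0$ and $p_k=\Pi_{a_k}(p_{k+1})$. Thus level $k$ overrides level $k+1$ with weight $q_k$, in the direction of its score.

Put $w_t'=\min(w_t,P_1')$ and $P'_{L+1}=0$. In interval $t$:

- *Update.* Move the scores in auxiliary time at rates $\dot a_k=(2y_t-1)I_k/E_k'$. Hold a score fixed when it would leave $[-\Lambda,\Lambda]$. Stop as soon as $|p_1-y_t|\le1/3$ or time $w_t'$ has elapsed. The system is triangular, so its solution is unique.
- *Output.* Let $x_t'=\operatorname{clip}(3p_1-1)$. Output $x_t=y_t$ if $w_t>P_1'$, and $x_t=x_t'$ otherwise.
- *Decay.* Move each $a_k$ toward zero by $P'_{k+1}/E_k'$, stopping at zero.

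Let $\Theta$ be the total auxiliary time spent on updates.

**4) Bounding $\Theta$.** Put $z_{L+1}=0$. The map $\Pi_{a_k}$ is affine with slope $1-q_k$, so in each interval
$$
z_1-p_1=\sum_kI_k\big(z_k-\Pi_{a_k}(z_{k+1})\big).
\tag{15}
$$
Define the potentials
$$
\Psi_k=E_k'\int_{\Lambda(z_k-z_{k+1})}^{a_k}\big(\Pi_b(z_{k+1})-z_k\big)\,db .
$$
The integrand is nondecreasing in $b$, lies in $[-1,1]$, and vanishes at the lower limit. Thus $0\le\Psi_k\le2\Lambda E_k'$. Before the first interval, all scores and all $z_k$ are zero, so $\Psi_k=0$.

During an update,
$$
(2y_t-1)I_k\big(z_k-\Pi_{a_k}(z_{k+1})\big)\le-\dot\Psi_k .
$$
This is an equality for a freely moving score. For a score held at its limit, $\Pi_{a_k}\equiv y_t$, so the left side is nonpositive and the right side is zero. Summing and using (15),
$$
\tfrac13\le|p_1-y_t|\le|z_{1t}-y_t|-\sum_k\dot\Psi_k .
$$

A decay step raises $\Psi_k$ by at most $P'_{k+1}|z_{kt}-z_{(k+1)t}|$. A change of $z_k$ or $z_{k+1}$ between intervals raises it by at most $2\Lambda E_k'$. Consequently,
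$$
\frac\Theta3\le\sum_tw_t'|z_{1t}-y_t|+\sum_kP'_{k+1}\|z_k-z_{k+1}\|_1+4\Lambda\sum_kE_k'\big(\operatorname{up}(z_k)+\operatorname{up}(z_{k+1})\big).
$$
Apply the triangle inequality through $z_0$, and use $P'_{k+1}\le P_k'/2$ and $E_k'\le E'_{k+1}/2$. The three kinds of terms in $B(u)$ then appear with coefficients at most $1$, $5/2$ and $6\Lambda$. Since $\Lambda\ge\log2$, we obtain $\Theta\le18\Lambda B(u)$.

**5) Bounding the cost.** If $x_t'\ne y_t$, the update used its full time. Thus $\sum_tw_t'|x_t'-y_t|\le\Theta$.

Let $\Delta_k$ be the total increase of $q_k$ over the whole run. Increases occur only during updates, when
$$
\sum_kE_k'|\dot q_k|\le\sum_k(q_k+1/L)I_k\le2 .
$$
Hence $\sum_kE_k'\Delta_k\le2\Theta$.

The decay step $\eta=P'_{k+1}/E_k'$ is at most $1/(2\ell_k)\le1/2$. It therefore lowers $q_k$ by at least $\eta q_k/2$. Let $v_k$ be the sequence of values $\operatorname{sgn}(a_k)q_k$ at output times. The total decrease of $q_k$ is at most $\Delta_k$, and the signed value moves continuously during updates and decay. It follows that
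$$
P'_{k+1}\|v_k\|_1\le2E_k'\Delta_k,\qquad\operatorname{up}(v_k)\le\Delta_k .
$$
In $R'(v_k)$, choose $\phi=v_k$ for ESRs $1,\dots,k$ and $\phi=0$ for the others. This gives
$$
R'(v_k)\le2E_k'\operatorname{up}(v_k)+2P'_{k+1}\|v_k\|_1\le6E_k'\Delta_k .
$$

The output $x_t'$ is a 3-Lipschitz function of $(v_{1t},\dots,v_{Lt})\in[-1,1]^L$ that vanishes at zero. Extend it to $\mathbb R^L$ by projection. Inequality (12), applied to $R'$, gives $R'(x')\le36\Theta$.

Finally, $R'(x-x')\le2P_1'\|x-x'\|_1$, and $x$ differs from $x'$ only where $w_t'=P_1'$. The left side of (14) is therefore at most $38\Theta\le684\Lambda B(u)$. ∎

### D. Proof of Theorem 3, part 2

Use the two generators of (8), and call an interval with demand 1 *neutral*. Let $h=M-1$. Choose $n$ so large that $\mu=2(1-(2/3)^n)$ satisfies $\mu^h\ge2^{h-1}$. It suffices to consider deterministic rules.

**1) Construction.** A level-0 block is one interval. For $k\ge1$, a level-$k$ block consists of $n$ slots. Each slot has a *window* of $\ell_k$ neutral intervals, then $W$ more neutral intervals, then a level-$(k-1)$ block, called a *child*. With $T_k$ the length of a level-$k$ block, set
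$$
\ell_0=1,\qquad \ell_{k+1}=4^{k+1}T_k .
$$
The horizon consists of a window of $\ell_{h+1}$ intervals with demand 0, then $W$ neutral intervals, then one level-$h$ block.

This top block is *active*. A child whose parent and earlier siblings are all active is itself active with probability $2/3$, independently of the past. All other blocks are inactive. Active level-0 blocks have demand 2, and inactive ones are neutral. The number $N$ of active children of an active block has mean $\mu$.

For $k=0,\dots,h$, ESR $k$ has capacity $2^k$ and power limit $P_k=2^k/\ell_k$, and it starts empty.

**2) Real-time prices.** For a block $v$, let $x_v$ be the average price in the window preceding it. For each active level-$k$ block $v$, let ESR $k$ make the following trade if it is profitable. It fills evenly over the window preceding $v$. If $k\ge1$, it empties evenly over the child window with the highest average price. If $k=0$, it empties in $v$ itself. Trades of the same ESR do not overlap.

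Let $Z_v$ be the profit of the trades attached to $v$ and its active descendants, plus the sum of $\Gamma_t$ over $v$. Condition on the activity of all blocks that start before $v$, and on $v$ being active. This determines $x_v$. We claim that
$$
\mathbb E[Z_v]\ge\mu^k(1-x_v).
\tag{16}
$$

For $k=0$, inequality (8) gives $Z_v\ge(\pi-x_v)^++(1-\pi)^+\ge1-x_v$.

For $k\ge1$, let $x_1,\dots,x_n$ be the window prices of the children. Put $m_j=\max_{i\le j}(x_i-x_v)^+$ and $m_0=0$. By induction,
$$
\mathbb E[Z_v]\ge2^k\,\mathbb E[m_n]+\mu^k(1-x_v)-\mu^{k-1}\,\mathbb E\sum_{j\le N}m_j .
$$
Moreover,
$$
\sum_{j\le N}m_j=\sum_{j=1}^n(m_j-m_{j-1})(N-j+1)^+ .
$$
The $W$ neutral intervals ensure that $m_j$ is fixed before the activity of child $j$ is drawn. Given the past at that point, $(N-j+1)^+$ has mean at most 2. The expected sum is therefore at most $2\mathbb E[m_n]$. Since $2\mu^{k-1}\le2^k$, this proves (16).

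Let $x$ be the average price in the first window. By (8), that window contributes at least $2^hx^+$ to $J$. Hence
$$
\mathbb E[J]\ge2^hx^++\mu^h(1-x)\ge2^{h-1}.
$$

**3) The value of storage.** Let $\pi$ be the indicator of a level-$k$ block. Choosing $\phi=\pi$ for ESRs $i\le k$ and $\phi=0$ for the others gives
$$
R(\pi)\le\sum_{i\le k}2^i+\sum_{i>k}P_iT_k\le2^{k+1}.
$$
Cover the active level-0 blocks by disjoint blocks. Set the price to 1 on the cover and 0 elsewhere, so that every $\Gamma_t$ vanishes. By (11) and subadditivity of $R$, we have $S\le2^{h+1}Y_h$, where
$$
Y_0=1,\qquad Y_k=\min\Big\{1,\tfrac12\sum_{j\le N}Y_{k-1}^{(j)}\Big\}.
$$
The $Y_{k-1}^{(j)}$ are independent copies of $Y_{k-1}$, independent of $N$.

Put $\bar y_k=\mathbb E[Y_k]>0$. The variable $N$ is stochastically dominated by a variable $\tilde N$ with $\Pr(\tilde N\ge j)=(2/3)^j$ and mean 2. Jensen's inequality gives
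$$
\bar y_k\le\mathbb E\min\{1,\tilde N\bar y_{k-1}/2\}
\le\bar y_{k-1}-\Pr(\tilde N\ge4/\bar y_{k-1})
\le\bar y_{k-1}-(2/3)^{1+4/\bar y_{k-1}} .
$$
The sequence $\bar y_k$ decreases, so summing over $k$ gives $h(2/3)^{1+4/\bar y_h}\le1$. Equivalently, $1/\bar y_h\ge(\log_{3/2}h-1)/4$. Therefore
$$
\mathbb E[J]\ge\frac{\mathbb E[S]}{4\bar y_h}\ge\frac{\log_{3/2}h-1}{16}\,\mathbb E[S].
$$
Subtracting $\mathbb E[S]$ gives the stated bound. Finally, $\mathbb E[S]>0$, because an interval with demand 2 occurs with positive probability and ESR 0 can serve it. ∎
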